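# Steepest-Descent Extremum Seeking for Systems with Arbitrary Continuous Dependence on the Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheinker and Scheinker [1] showed that extremum seeking can stabilize systems in which the control enters through an odd polynomial of known degree. Their control amplitude diverges with the frequency. We give a controller that needs none of this structure and takes values in any prescribed compact convex set. It is an explicit memoryless function of time and one measured scalar $V$. The dynamics and the derivatives of $V$ need only be bounded and uniformly continuous on bounded sets of states. On such sets, up to an error that vanishes as the frequency grows, $V$ decreases at the best instantaneous rate that knowledge of the model and state could guarantee against bounded disturbances. If $V$ is a robust control Lyapunov function, the origin is semiglobally practically stabilized. Under further Lipschitz and growth conditions, with exact measurements, two variants give global convergence without tuning and global exponential stability.

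## I. Introduction

*Motivation.* Extremum seeking (ES) was developed to optimize stable plants without a model [2]. Using Lie bracket averaging [3], Scheinker and Krstić turned the oscillatory law into a stabilizing feedback [4]. Later work obtained exponential convergence [5], [6], global practical stabilization on compact manifolds [7], and stabilization from costs that depend on the input [8]. The plants in [3]–[8] are affine in control.

For non-affine plants, the closest ES result is the main theorem of [1]. It requires an odd polynomial input nonlinearity, and the degree appears in the controller. Its control amplitude diverges, so the input leaves any interval on which a saturating actuator has been approximated by a polynomial. Even powers and a misjudged degree are treated there by conjecture and simulation.

Three other approaches are related to ours.

- Sliding mode ES with a periodic switching function [9], [10] makes the output follow a slope chosen by the designer, provided the input has enough authority.
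- Funnel control [11] covers non-affine plants with a high-gain property. It uses the tracking error vector and does not prescribe an input bound.
- Myopic control [12] approximates the instantaneously best input of a control-affine plant by probing it and storing state measurements.

We are not aware of an earlier memoryless feedback of a scalar output that attains the best rate of descent for an unknown non-affine plant.

*Results of the paper.* We consider

$$\dot x=F(x,t,u,d),\qquad y=V(x,t). \tag{1}$$

The input $u$ lies in a compact convex set $U\subset\mathbb R^m$, and the disturbance $d$ lies in a compact set $\mathcal D$. The controller knows $U$ and measures $y$. Define

$$D(x,t,u)=\max_{d\in\mathcal D}\big[\partial_tV+\nabla_xV\,F(x,t,u,d)\big],\qquad H(x,t)=\min_{u\in U}D(x,t,u). \tag{2}$$

Thus $H$ is the smallest value of $\dot y$ that can be guaranteed at $(x,t)$ with full knowledge of $F$, $V$ and $x$.

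Under the continuity assumption (A) below, Theorem 2 shows that one family of feedbacks $u=\kappa_\omega(t,y)\in U$ achieves $\dot y\le H$ in an integral sense. The error tends to zero on compact sets of states as $\omega\to\infty$. Without disturbances, the averaged system is the steepest descent inclusion

$$\dot{\bar x}\in\operatorname{co}\Big\{F(\bar x,t,u):\ u\in\arg\min_{U}D(\bar x,t,\cdot)\Big\}.$$

When $V$ is a robust control Lyapunov function, this gives semiglobal practical stability (Theorem 3). With additional Lipschitz and growth conditions and exact measurements, we obtain global convergence from a single untuned law (Theorem 4) and global exponential stability from a rescaled law (Theorem 5). For a known odd leading degree, we also recover the averaged system of [1] in the presence of arbitrary lower-order terms (Proposition 1).

*Application to classical ES problems.* Theorem 2 does not require $V$ to be a Lyapunov function, so $V$ may be an unknown cost. For $\dot x=f+Gu$ with $|u|\le R$, the averaged system is

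$$\dot{\bar x}=f-R\,\frac{GG^T(\nabla_xV)^T}{|G^T(\nabla_xV)^T|}$$

wherever the denominator is nonzero. This is gradient descent using the full available input.

## II. Background

Throughout, $x\in\mathbb R^n$, $t\ge0$, disturbances are measurable, and $U$ has diameter $\Delta>0$. Solutions are absolutely continuous and need not be unique. Our statements apply to all of them. The basic assumption is the following.

**(A)** $V$ is $C^1$. For each compact $K\subset\mathbb R^n$, the functions $F$, $\partial_tV$ and $\nabla_xV$ are bounded and uniformly continuous on $K\times[0,\infty)\times U\times\mathcal D$.

Following [13], the origin is *semiglobally practically uniformly asymptotically stable* (SPUAS) if three properties hold. Each is required for all sufficiently large $\omega$, uniformly in $t_0$ and in the disturbance.

1. For each $c_2>0$ there is $c_1>0$ such that $|x(t_0)|\le c_1$ implies $|x(t)|\le c_2$ for $t\ge t_0$.
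2. For each $c_1>0$ there is $c_2>0$ for which the same implication holds.
3. For all $c_1,c_2>0$ there is $T$ for which it holds when $t\ge t_0+T$.

We recall the theorem that we improve. It is not used in the proofs of Theorems 2–5.

**Theorem 1** ([1]). *Let $p$ be odd and consider*

$$\dot x=f(x,t)+\sum_{i=1}^{p}g_i(x,t)u^i, \tag{3}$$

*where $g_i=0$ for even $i$. Let $f$, $g_i$ and $V$ be $C^2$ in $x$ and piecewise differentiable in $t$. Apply*

$$u_\omega=(\alpha\omega)^{1/(2p)}\cos(\omega t+kV). \tag{4}$$

*If the origin is globally uniformly asymptotically stable for*

$$\dot{\bar x}=f-\gamma\,g_pg_p^T(\nabla_xV)^T,\qquad \gamma=\frac{k\alpha}{2^{2p-1}}\sum_{l=0}^{(p-1)/2}\binom pl^2, \tag{5}$$

*then the closed-loop trajectories approach those of (5) as $\omega\to\infty$, and the origin is SPUAS.*

## III. The Main Result

Fix $\omega\ge1$. Choose $v_1,\dots,v_q\in U$ so that every point of $U$ is within $\omega^{-2}$ of one of them, and extend the list by $v_{j+q}=v_j$ for $j\in\mathbb Z$. Put

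$$k=q\omega^2,\qquad N=\lceil3k\rceil,\qquad \beta=(12\Delta N\omega^2)^2,$$

$$\sigma(t)=6\Delta\omega\sum_{l=1}^{2N}\int_0^te^{-\beta(1-\cos l\omega s)}\,ds.$$

The controller is

$$\kappa_\omega(t,y)=\frac{\sum_{j=-N}^{N}v_j\,e^{\beta\cos\theta_j}}{\sum_{j=-N}^{N}e^{\beta\cos\theta_j}},\qquad \theta_j=j\omega t+k\big(y-\sigma(t)\big). \tag{6}$$

It is real analytic, takes values in $U$, and depends only on $U$ and $\omega$. We allow measurable noise $\nu$ in the output:

$$u(t)=\kappa_\omega\big(t,y(t)+\nu(t)\big),\qquad |\nu(t)|\le\frac1{2k\beta}. \tag{7}$$

The averaged system is

$$\dot{\bar x}\in\big\{\xi\in\operatorname{co}F(\bar x,t,U,\mathcal D):\ \partial_tV+\nabla_xV\,\xi\le H(\bar x,t)\big\}. \tag{8}$$

Without disturbances, (8) is the steepest descent inclusion of Section I.

**Theorem 2.** *Assume (A) and consider the closed loop (1), (7). The thresholds on $\omega$ below do not depend on $d(\cdot)$ or $\nu(\cdot)$.*

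*(i) Let $K$ be compact and $\delta>0$. For all sufficiently large $\omega$, every solution satisfies*

$$y(b)-y(a)\le\int_a^bH(x(t),t)\,dt+\delta\,(1+b-a) \tag{9}$$

*on every interval $[a,b]$ on which it lies in $K$. If $|F|,|D|\le M$ and $D$ is $L$-Lipschitz in $(x,t,u)$ for $x\in K$, then (9) holds for every $\omega\ge(L+2)(M+1)$ with*

$$\delta=\frac{2L(M+1)+16}{\omega}.$$

*(ii) Fix a compact $K$, an interval $[a,b]$ and $\delta>0$. For all sufficiently large $\omega$, every solution that lies in $K$ on $[a,b]$ is uniformly within $\delta$ of a solution of (8) on that interval.*

*(iii) Suppose that $F$ and $V$ have a common period in $t$, or do not depend on $t$. Let $r>0$, and let $\chi$ be a continuous class $\mathcal{KL}$ function with $\chi(s,0)\ge s$. Suppose that all solutions of (8) with $|\bar x(t_0)|\le r$ satisfy $|\bar x(t)|\le\chi(|\bar x(t_0)|,t-t_0)$. Then, for each $\delta>0$ and all sufficiently large $\omega$,*

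$$|x(t)|\le\chi(|x(t_0)|,t-t_0)+\delta\qquad\text{whenever } |x(t_0)|\le r,\ t\ge t_0 .$$

*In particular, if the hypothesis holds for every $r$, the origin is SPUAS.*

The proof uses the curves $\theta_j\in2\pi\mathbb Z$ in the $(t,y)$ plane as barriers. Along such a curve the input is close to $v_j$ most of the time. If $v_j$ drives the output down faster than the curve descends, the output cannot cross the curve upward. For a single slope, this is the mechanism of periodic switching functions [9], [10, Proposition 1].

Here all slopes and inputs must be offered at once, so the curves intersect and the input near an intersection may be wrong. The term $\sigma$ lifts all the curves quickly at those times. The following lemma shows that this preserves every barrier at a small average cost.

**Lemma 1.** *Let $y$ be absolutely continuous on $[a,b]$, let $u$ be given by (7), and suppose that $\dot y\le E(t,u(t))$ almost everywhere. Assume that $E$ is continuous on $[a,b]\times U$, that $|E|\le M$, and that*

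$$|E(t,u)-E(t',u')|\le\eta+\Lambda\big(|t-t'|+|u-u'|\big)$$

*for some $0\le\eta\le1$. If $\omega\ge\max\{\Lambda,M+2\}$, then*

$$y(b)-y(a)\le\int_a^b\min_UE(t,\cdot)\,dt+\Big(2\eta+\frac{2\Lambda+16}{\omega}\Big)(b-a)+\frac{13}{\omega^2}.$$

*Proof.* *Step 1: choice of a phase.* Let $[s,s']\subset[a,b]$ have length at most $1/\omega$, and let $v$ minimize $E(s,\cdot)$. Put $\varepsilon=\eta+\Lambda/\omega\le2$ and $c=E(s,v)+\varepsilon$. Then $|c|\le\omega$, and almost everywhere on $[s,s']$,

$$\dot y\le c+\omega|u-v|,\qquad c\le\min_UE(t,\cdot)+2\varepsilon. \tag{10}$$

The numbers $c_j=-j\omega/k$ are spaced $1/(q\omega)$ apart. Hence $[c+1/\omega,\,c+2/\omega)$ contains $q$ consecutive ones, and one of these has $|v_j-v|\le\omega^{-2}$. Fix this $j$. Since $|c_j|\le3\omega$, we have $|j|\le N$. By (10),

$$\dot y\le c_j+\omega|u-v_j|. \tag{11}$$

*Step 2: the barrier.* Let

$$z(t)=c_jt+\sigma(t)+2\pi n_0/k,$$

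where the integer $n_0$ is chosen so that $y(s)\le z(s)<y(s)+2\pi/k$. At the point $(t,z(t)+\nu(t))$ the phases are

$$\theta_i=(i-j)\omega t+k\nu\pmod{2\pi}.$$

Since $2\beta k|\nu|\le1$,

$$e^{\beta(\cos\theta_i-\cos\theta_j)}\le e^{2\beta k|\nu|}\,e^{-\beta(1-\cos((i-j)\omega t))}\le3e^{-\beta(1-\cos((i-j)\omega t))}.$$

Each value $|i-j|\in\{1,\dots,2N\}$ occurs at most twice among the indices $|i|\le N$. Therefore

$$\omega\,|\kappa_\omega(t,z+\nu)-v_j|\le\omega\Delta\sum_{i\ne j}e^{\beta(\cos\theta_i-\cos\theta_j)}\le\dot\sigma(t). \tag{12}$$

The function $\kappa_\omega$ is smooth and periodic in the phases, so it is Lipschitz in $y$ uniformly in $t$. Combining (11) and (12) gives, for some constant $C_\omega$,

$$\dot y-\dot z\le\omega\,|\kappa_\omega(t,y+\nu)-\kappa_\omega(t,z+\nu)|\le C_\omega|y-z|.$$

Gronwall's inequality, applied to $\max\{y-z,0\}$, yields $y\le z$ on $[s,s']$.

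*Step 3: the cost of the barrier.* For $|\theta|\le\pi$ we have $1-\cos\theta\ge2\theta^2/\pi^2$. Thus

$$\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\beta(1-\cos\theta)}d\theta\le\sqrt{\frac{\pi}{8\beta}}\le\beta^{-1/2}.$$

It follows that $\dot\sigma$, which is nonnegative and $2\pi/\omega$-periodic, has mean at most $12\Delta\omega N\beta^{-1/2}=1/\omega$. Hence

$$\sigma(s')-\sigma(s)\le\frac{s'-s}{\omega}+\frac{2\pi}{\omega^2}.$$

Using $c_j<c+2/\omega$ and $k\ge\omega^2$, we obtain

$$y(s')-y(s)\le z(s')-z(s)+\frac{2\pi}k\le\Big(c+\frac3\omega\Big)(s'-s)+\frac{4\pi}{\omega^2}.$$

Divide $[a,b]$ into at most $\omega(b-a)+1$ intervals of length at most $1/\omega$, and add these estimates. The second inequality in (10), together with $4\pi<13$, gives the result. ∎

*Proof of Theorem 2.* (i) Let $M$ bound $|F|$ and $|D|$ for $x\in K$. The function $D$ is bounded and uniformly continuous there. So for each $\eta\in(0,1]$ there is $L$ with

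$$|D(x,t,u)-D(x',t',u')|\le\eta+L\big(|x-x'|+|t-t'|+|u-u'|\big).$$

Apply Lemma 1 with $E(t,u)=D(x(t),t,u)$ and $\Lambda=L(M+1)$. Choosing $\eta$ small and then $\omega$ large gives (9). In the Lipschitz case, take $\eta=0$.

(ii) We prove a compactness statement. Let $\omega_i\to\infty$, and let $x_i$ be corresponding solutions that lie in $K$ on $[a_i,b_i]$, where $a_i\to a$ and $b_i\to b>a$. Extend each $x_i$ by constants outside its interval. The $x_i$ are $M$-Lipschitz, so a subsequence converges uniformly to a Lipschitz function $\bar x$. We claim that $\bar x$ solves (8) on $[a,b]$.

Let $\bar x$ be differentiable at $t\in(a,b)$, and fix $\eta>0$. By uniform continuity, for small $h>0$ and large $i$, the derivative $\dot x_i$ lies almost everywhere on $[t,t+h]$ in the closed $\eta$-neighborhood of the compact convex set $\operatorname{co}F(\bar x(t),t,U,\mathcal D)$. So does its average $(x_i(t+h)-x_i(t))/h$. Letting $i\to\infty$, then $h\to0$, and then $\eta\to0$ gives

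$$\dot{\bar x}(t)\in\operatorname{co}F(\bar x(t),t,U,\mathcal D).$$

Passing to the limit in (9) gives

$$V(\bar x(t+h),t+h)-V(\bar x(t),t)\le\int_t^{t+h}H(\bar x(s),s)\,ds.$$

Since $H$ is continuous, dividing by $h$ and letting $h\to0$ proves the claim. A sequence of solutions violating (ii) could have no such subsequence, so (ii) follows.

(iii) We follow the argument of [13]. Choose $0<\eta\le\min\{r,\delta\}/2$ with $\chi(2\eta,0)\le\delta/2$, and choose $T$ with $\chi(r,T)\le\eta$. We claim that, for large $\omega$ and $|x(t_0)|\le r$,

$$|x(t)|<\chi(|x(t_0)|,t-t_0)+\eta\qquad\text{on }[t_0,t_0+T]. \tag{13}$$

Otherwise there are $\omega_i\to\infty$ and solutions starting at times $a_i$ for which equality first occurs at times $b_i\le a_i+T$. On $[a_i,b_i]$ they lie in the ball of radius $\chi(r,0)+\eta$.

The compactness argument used only (1) and (9), and both are preserved under translation by a period of the plant. We may therefore assume that $a_i\to a$ and $b_i\to b$. The uniform Lipschitz bound and $\chi(s,0)\ge s$ imply $b>a$. A subsequence then converges to a solution of (8) with $|\bar x(a)|\le r$ and $|\bar x(b)|=\chi(|\bar x(a)|,b-a)+\eta$. This contradicts the hypothesis and proves (13).

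By (13), $|x(t_0+T)|\le2\eta\le r$. Applying (13) on successive intervals gives $|x(t_0+jT)|\le2\eta$ for all $j\ge1$. Hence $|x(t)|\le\chi(2\eta,0)+\eta\le\delta$ for all $t\ge t_0+T$. ∎

The rate in (9) cannot be improved. At every state and for every input, some value of $d$ gives $\dot y\ge H$. Without disturbances, every control signal satisfies $y(b)-y(a)\ge\int_a^bH\,dt$ along its own trajectory. This is optimality of the instantaneous descent, and we make no claim about optimality over a long horizon.

The disturbance may vary arbitrarily fast and may resonate with the controller. For fixed $U$ one can take $q=O(\omega^{2m})$, so all parameters grow polynomially in $\omega$. We have not optimized them: they are large, and the noise margin in (7) is correspondingly small.

## IV. Applications of the Main Result

Call $V$ a *robust control Lyapunov function* (cf. [14]) if

$$\alpha_1(|x|)\le V(x,t)\le\alpha_2(|x|),\qquad H(x,t)\le-W(V(x,t)), \tag{14}$$

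where $\alpha_1,\alpha_2$ are of class $\mathcal K_\infty$ and $W$ is continuous and positive definite. No periodicity is assumed in this section.

**Theorem 3.** *Under (A) and (14), the origin of (1), (7) is SPUAS.*

*Proof.* Fix $0<r_0\le r_1$ and $\delta>0$. There is $\mu>0$ such that

$$H\le-\mu\qquad\text{whenever } r_0\le V\le r_1+\delta. \tag{15}$$

Take $\omega$ so large that (9) holds on $K=\{\alpha_1(|x|)\le r_1+\delta\}$ with $\min\{\mu,\delta\}/2$ in place of $\delta$.

Let $y(t_0)\le r_1$, and suppose that $y\le r_1+\delta$ on $[t_0,t]$. If $y(t)>r_0$, let $a$ be the last time in $[t_0,t]$ at which $y=r_0$, or let $a=t_0$ if there is none. Then (9) and (15) give $y(t)\le y(a)-\mu(t-a)/2+\delta/2$. In every case,

$$y(t)\le\max\Big\{r_0,\ y(t_0)-\frac\mu2(t-t_0)\Big\}+\frac\delta2. \tag{16}$$

Thus $y$ never reaches $r_1+\delta$, and (16) holds for all $t\ge t_0$. Since $r_0$, $r_1$ and $\delta$ are arbitrary, the bounds on $V$ give the three SPUAS properties. ∎

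**Remark 1** (Comparison with Theorem 1). Consider (3) under (A), now with even powers allowed, and take $U=[-R,R]$. For any $\gamma,\eta>0$ and compact $K$, all sufficiently large $R$ give

$$H\le\partial_tV+\nabla_xV\,f-\gamma(\nabla_xV\,g_p)^2+\eta\qquad\text{on }K.$$

Where $\gamma(\nabla_xV\,g_p)^2\le\eta$, this follows by taking $u=0$. Elsewhere, $u=-R\operatorname{sgn}(\nabla_xV\,g_p)$ gives $D\le-\sqrt{\eta/\gamma}\,R^p+O(R^{p-1})$.

So our averaged descent is at least as fast as that of (5), up to $\eta$. If $V$ satisfies the bounds in (14) and its derivative along (5) is at most $-W(V)$, then (15) holds for large $R$, and (16) follows for large $\omega$. Neither oddness of the whole polynomial nor knowledge of $p$ is needed.

**Remark 2** (Necessity for scalar plants). Let $\dot x=F(x,u)$ be scalar and locally Lipschitz, and let $V=x^2$. Then (14) says that $\min_UxF(x,\cdot)<0$ for $x\neq0$. If this fails at $x_0$, Gronwall's inequality shows that no input moves the state from $x_0$ closer to the origin. Hence (6) makes the origin SPUAS for every such plant whose states can all be steered asymptotically to zero by inputs in $U$.

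We next remove both the tuning and the residual error. Increasing frequencies have been used to obtain exact convergence in [15], [16]. We need a growth condition, whose constants the controller does not know.

**(B)** There are $C,\rho>0$ such that $x^TF\le C(1+|x|^2)$. On each ball $|x|\le r$, the constants $M$ and $L$ of Theorem 2(i) can be taken to be at most $C(1+r)^\rho$.

**Theorem 4.** *Assume (A), (B) and (14), and apply*

$$u=\kappa_{\omega_i}(t,y)\quad\text{for } t\in[i,i+1),\qquad \omega_i=e^{i^2},\quad i=0,1,\dots \tag{17}$$

*Then every solution, from every initial state, converges to zero. If $W(s)=\lambda s$, every solution satisfies $y(t)=O(e^{-\lambda t})$.*

*Proof.* By (B), $1+|x(t)|^2\le(1+|x(t_0)|^2)e^{2C(t-t_0)}$. Solutions therefore exist for all future time. Along a given solution, the constants $M$ and $L$ needed on $[i,i+1]$ grow at most exponentially in $i$. For all large $i$, Theorem 2(i) thus gives

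$$y(b)-y(a)+\int_a^bW(y)\,dt\le e^{-i^2/2},\qquad i\le a\le b\le i+1. \tag{18}$$

For large $a$ and any $b\ge a$, the left side of (18) is therefore at most $\sum_{i\ge\lfloor a\rfloor}e^{-i^2/2}$. Since $y\ge0$, it follows that $y$ is bounded, that $\limsup y\le\liminf y$, and that $W(y)$ is integrable. So $y$ has a limit, this limit is zero, and $x\to0$.

Now let $W(s)=\lambda s$. For $i\le s\le t\le i+1$ put $I(s)=\int_s^t(\dot y+\lambda y)$. By (18), $I(s)\le e^{-i^2/2}$ for large $i$. Integration by parts gives

$$e^{\lambda t}y(t)-e^{\lambda i}y(i)=e^{\lambda i}I(i)+\lambda\int_i^te^{\lambda s}I(s)\,ds\le e^{\lambda(i+1)-i^2/2}.$$

The right side is summable in $i$, so $e^{\lambda t}y(t)$ is bounded. ∎

Theorem 4 preserves the full exponent $\lambda$, but it asserts convergence rather than Lyapunov stability. For Lipschitz plants we can obtain both at a fixed frequency, using the $\sqrt y$ and $\ln y$ scaling of [5], [6].

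**Theorem 5.** *Let $V=V(x)$ have a globally Lipschitz gradient and satisfy $C^{-1}|x|^2\le V\le C|x|^2$. Let $F$ be continuous, defined for all $u\in\mathbb R^m$, and globally Lipschitz in $(x,u)$ uniformly in $(t,d)$. Assume that $F(0,t,0,d)=0$ and*

$$|F(x,t,u,d)-F(x,t',u,d)|\le C(|x|+|u|)\,|t-t'|.$$

*Suppose that for each $(x,t)$ there is $w\in U$ such that*

$$\nabla_xV\,F\big(x,t,\sqrt{V}\,w,d\big)\le-\lambda V\qquad\text{for all }d\in\mathcal D.$$

*Apply $u=\sqrt y\,\kappa_\omega(t,\ln y)$, with $u=0$ at $y=0$. Then, for each $0<\lambda'<\lambda$ and all sufficiently large $\omega$, every solution satisfies*

$$y(t)\le e^{13/\omega^2}e^{-\lambda'(t-t_0)}y(t_0),\qquad t\ge t_0.$$

*In particular, the origin is uniformly globally exponentially stable.*

*Proof.* All constants in this proof are independent of $\omega$ and of the solution. We have $|\dot x|\le C_1|x|$. So solutions exist for all future time, and each is either identically zero or never zero. Along a nonzero solution, put

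$$E(t,w)=\max_{d\in\mathcal D}\frac{\nabla_xV(x(t))\,F\big(x(t),t,\sqrt{y(t)}\,w,d\big)}{y(t)}.$$

For fixed $w$ and $d$, the function $\sqrt{y(t)}$ and the two factors in the numerator are locally Lipschitz in $t$. They and their almost-everywhere derivatives are $O(|x(t)|)$. Also $y\ge C^{-1}|x|^2$ and $\dot y=O(|x|^2)$. Hence the quotient is uniformly bounded and uniformly Lipschitz in $t$. It is uniformly Lipschitz in $w$ because $|\nabla_xV|/\sqrt y$ is bounded. Taking the maximum over $d$ preserves these bounds.

Finally, $\frac d{dt}\ln y\le E(t,\kappa_\omega(t,\ln y))$ and $\min_UE(t,\cdot)\le-\lambda$. Apply Lemma 1 to $\ln y$ with $\eta=0$. ∎

## V. Examples of Systems Not Affine in Control

Both systems below were studied by simulation in [1]. We take $V=x^2$.

**Example 1** (Dead zone and saturation). Consider

$$\dot x=\tfrac12x^2\cos2t+2\cos(20t)\,h(u).$$

On $U=[-2,2]$ the actuator is $h(u)=\operatorname{sgn}(u)\max\{|u|-\frac12,0\}^2$, and it saturates outside $U$. For $\bar x\ne0$, the averaged system (8) is

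$$\dot{\bar x}=\tfrac12\bar x^2\cos2t-\tfrac92|\cos20t|\operatorname{sgn}\bar x.$$

While $|\bar x|\le2$, we have $\frac d{dt}|\bar x|\le(1-\frac94|\cos20t|)\,|\bar x|$ almost everywhere. The coefficient is at most $1$, has period $\pi/20$, and has mean $1-9/(2\pi)<-0.4$. Since $e^{1.4\pi/20}<1.25$, Theorem 2(iii) applies with $r=1.5$ and $\chi(s,t)=1.25\,se^{-0.4t}$. For every $\delta>0$ and all large $\omega$,

$$|x(t)|\le1.25\,e^{-0.4(t-t_0)}|x(t_0)|+\delta\qquad\text{whenever }|x(t_0)|\le1.5.$$

This holds for the actual actuator, without polynomial approximation, although the control gain repeatedly vanishes and changes sign.

**Example 2** (Even leading power). Consider

$$\dot x=0.1u+0.1u^3+\epsilon u^4,\qquad U=[-1,1].$$

In [1], stabilization is found only for a limited range of $\epsilon$ and $\omega$. For every $\epsilon\in\mathbb R$, however, the right side takes both signs near $u=0$. Thus $H\le-c_\epsilon|x|$ for some $c_\epsilon>0$, and (A), (B) and (14) hold. The controller (6) makes the origin SPUAS for every $\epsilon$. The single law (17) gives $x(t)\to0$ for every $\epsilon$ and every initial state.

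## VI. Robustness to Lower-Order Terms and Limits of the Method

If $V$ is not a Lyapunov function, stability of (5) and stability of (8) are different hypotheses, and one may wish to retain (5). This cannot be done without information about the degree. The plants $\dot x=(u,0)$ and $\dot x=(u,u^3)$ with $y=x_1$ have identical input-output behavior, yet (5) prescribes a strictly decreasing output for the first and a constant output for the second.

When the degree is known, pulse modulation of (4) removes all lower-order terms, including even and nonpolynomial ones.

**Proposition 1.** *Let $p$ be odd and consider*

$$\dot x=f(x,t)+g_p(x,t)u^p+Q(x,t,u),\qquad u\in\mathbb R,$$

*where $Q$ is continuous and $Q(x,t,0)=0$. On each compact set of states, uniformly in $t$, assume that:*

- *$f$ and $g_p$ are bounded, and $f$, $g_p$ and $V$ are Lipschitz in $(x,t)$;*
- *for each $\eta>0$ there is $C_\eta$ with $|Q|\le C_\eta+\eta|u|^p$.*

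*Fix the law (4). For $\ell\ge1$, apply $u=\ell u_\omega$ on the intervals $[i/\ell,(i+\ell^{-p})/\ell)$, $i=0,1,\dots$, and $u=0$ elsewhere. Given a compact $K$ and $T,\delta>0$, the following holds for all sufficiently large $\ell$. If a solution of $\dot\xi=f+g_pu_\omega^p$ lies in $K$ on $[t_0,t_0+T]$ and $x(t_0)=\xi(t_0)$, then $|x-\xi|<\delta$ on that interval.*

*Proof.* Let $P=\ell^p$ on the pulses and $P=0$ elsewhere, and put $B=g_pu_\omega^p$. The closed loop is $\dot x=f+PB+Q$. The function $P-1$ has a primitive with values in $[0,1/\ell]$. As long as $|x-\xi|\le1$,

$$|x(t)-\xi(t)|\le C\int_{t_0}^t(1+P)|x-\xi|\,ds+\Big|\int_{t_0}^t(P-1)B(\xi(s),s)\,ds\Big|+\int_{t_0}^t|Q|\,ds.$$

The middle term is $O(1/\ell)$ by integration by parts, since $B(\xi(s),s)$ is bounded and Lipschitz. The last term is at most $(T+1)(C_\eta\ell^{-p}+\eta\sqrt{\alpha\omega})$. Also $\int_{t_0}^{t_0+T}(1+P)\,ds\le2T+1$. Taking $\eta$ small and then $\ell$ large, Gronwall's inequality gives $|x-\xi|<\min\{\delta,1\}$ throughout the interval. ∎

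The equation for $\xi$ is a closed loop of the form treated in Theorem 1. Under the hypotheses of that theorem, choosing first $\omega$ and then $\ell$ large therefore recovers (5) on finite time intervals.

Next we show that Theorem 2 cannot be obtained by changing the waveform or gains of a single-phase law such as (4).

**Proposition 2.** *Let $\Phi:\mathbb R\to U=[-1,1]$ be periodic and piecewise continuous, and let $u=\Phi(\omega t+ky)$ with any $(\omega,k)\ne(0,0)$. For at least one of the four plants $\dot y=a\pm u$ with $a\in\{-3,3\}$, every solution satisfies*

$$\lim_{t\to\infty}\frac{y(t)}t\ge H+\frac12,\qquad\text{where } H=a-1.$$

*Proof.* Choose $a$ with $\omega ka\ge0$, and put $\Omega=\omega+ka$. Then $\Omega\ne0$ and $|k/\Omega|\le1/3$. The phase $\theta=\omega t+ky$ satisfies

$$\dot\theta=\Omega\big(1\pm(k/\Omega)\Phi(\theta)\big).$$

Its long-run distribution over one period has density proportional to $(1\pm(k/\Omega)\Phi)^{-1}$, which lies in $[3/4,3/2]$. This density is therefore at least half the uniform density. The time average of $\dot y-H=1\pm u\ge0$ is thus at least $(1\pm\bar\Phi)/2$, where $\bar\Phi$ is the mean of $\Phi$. Choose the sign for which $\pm\bar\Phi\ge0$. ∎

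Finally, under (A) and (14) alone, no continuous law is globally stabilizing for all plants. Given a continuous $\kappa(t,y)\in[-1,1]$, put $\phi(x)=\kappa(\ln\max\{1,|x|\},x^2)$ and consider

$$\dot x=x\big(1-2(u-\phi(x))^2\big),\qquad V=x^2.$$

This plant satisfies (A) and $H\le-2V$, but $x(t)=e^t$ solves the closed loop.

## VII. Conclusions

Under assumption (A), a memoryless ES controller with prescribed input bounds can approach steepest descent of its measured output. It does not need the input nonlinearity to be odd, polynomial, or of known degree. A robust control Lyapunov function then suffices for semiglobal practical stabilization, and the additional hypotheses of Theorems 4 and 5 give global, exact results. The smallest frequencies and the largest noise margin compatible with a given accuracy in (9) remain to be determined.
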